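# Self-tuned weak couplings in heterogeneous networks: sharp limits for node-wise gain reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-feedforward passive (IFP) agents on a fixed strongly connected graph synchronize when their diffusive couplings are weak relative to their passivity indices. If the indices are unknown, each agent may lower its own gain for as long as it sees a disagreement. We ask how fast this can be done and what it costs, in the worst case over nonlinear IFP agents. First, let each of the $N$ agents use the gain $\varphi(s)$, where $s$ is its integrated squared disagreement and $\varphi$ is $C^1$, nonincreasing and convex in log–log coordinates. We prove that $L_2$-synchronization is guaranteed if and only if $\varphi\to0$ and $\int^\infty\varphi^{N-1}=\infty$. If the integral converges, even passive agents can fail to synchronize. Second, consider all deterministic causal rules that turn an agent's own aggregated disagreement signal into a nonincreasing gain. For bounded initial storage and $N\ge3$, the least exponent with which the worst-case integrated squared disagreement grows in the unknown index is exactly $(\sqrt{N-1}+\sqrt{N-2})^2$. For $N=2$ it is $2$. We give applications to traffic flow with unknown constant delays and to vehicle platoons.

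## 1. Introduction

Synchronization through local interactions is a basic task of multi-agent control, and its difficulty depends on how much is known about the agents. General heterogeneous agents call for controllers built around a common internal model (Wieland et al., 2011). Passive agents need no model, since diffusive couplings of any strength synchronize them (Arcak, 2007; Hatanaka et al., 2015).

Agents with a shortage of passivity lie between these two cases (Qu and Simaan, 2014). Proskurnikov and Mazo (2017) proved that IFP agents with indices $\alpha_j$ synchronize on a strongly connected graph if $\alpha_jd_j<1/2$, where $d_j$ is the weighted in-degree. They also showed that some bound on the couplings is necessary. Later work gave further conditions on the gains (Li et al., 2019b), time-varying gains shared by connected agents (Li et al., 2019a), passivating compensators (Li et al., 2021) and plug-and-play conditions (Su et al., 2026). These designs use the indices or the models of the agents.

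When the indices are unknown, it is natural to adapt the gains. The usual adaptive protocols (Shafi and Arcak, 2013; Li et al., 2013) increase them, whereas IFP agents need small ones. Lowering a gain as the integrated error grows is a classical idea in low-gain integral control of a stable plant (Cook, 1992; Logemann and Townley, 1997). In a network, however, there are $N$ gains, and they fall at different times. Weak couplings are safe, but is the process of weakening them safe too?

In this paper we show that it is safe only below a critical speed, which we determine for gain laws that are convex in log–log coordinates. We then find the smallest growth exponent of the transient cost among all rules in which each agent lowers its gain using only its own disagreement signal. The critical speed and the exponent depend on the graph only through $N$. To the best of our knowledge, neither question has been studied before. In particular, one logarithmic gain law removes the weak-coupling hypothesis from the leaderless synchronization theorem of Proskurnikov and Mazo (2017), with no knowledge of the indices, the graph or $N$.

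## 2. Preliminaries

### 2.1 Graphs and disagreement signals

Throughout, $N\ge2$, $n=N-1$, and $A=(a_{jl})$ is the nonnegative adjacency matrix of a fixed **strongly connected** directed graph with $N$ nodes and no self-loops. Put $d_j=\sum_la_{jl}$ and $L=\operatorname{diag}(d_j)-A$. The kernel of $L$ is spanned by the vector of ones $\mathbf 1$. There is a vector $p$ with $p_j>0$, $\sum_jp_j=1$ and $p^\top L=0$, and the range of $L$ is $p^\perp$.

For outputs $y_j\in\mathbb R^m$, the *disagreement* seen by agent $j$ is

$$e_j=\sum_{l=1}^Na_{jl}(y_l-y_j).\tag{1}$$

Each difference $y_i-y_j$ is a linear function of $(e_1,\dots,e_N)$, and

$$\sum_jp_je_j=0.\tag{2}$$

### 2.2 IFP agents and synchronization

The agents are systems

$$\dot x_j=f_j(x_j,u_j),\qquad y_j=h_j(x_j),\qquad u_j,y_j\in\mathbb R^m,\tag{3}$$

with continuous $f_j,h_j$. The number $m\ge1$ is fixed, and the state dimensions are arbitrary.

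**Definition 1.** Agent $j$ is IFP($\alpha_j$), where $\alpha_j\ge0$, if it has a storage function $V_j\ge0$ such that all its solutions satisfy

$$V_j(x_j(T))-V_j(x_j(0))\le\int_0^T\big(y_j^\top u_j+\alpha_j|u_j|^2\big)\,dt.\tag{4}$$

It is *passive* if $\alpha_j=0$. We call it *regular* if, in addition to (4), $V_j$ is radially unbounded and $h_j\in C^1$.

**Definition 2.** A solution on $[0,\infty)$ is *output synchronized* if $y_i(t)-y_j(t)\to0$ for all $i,j$. It is *output $L_2$-synchronized* if $y_i-y_j\in L_2$ for all $i,j$.

## 3. Main Results: Gain Reduction for IFP Agents

We study protocols

$$u_j(t)=k_j(t)e_j(t),\qquad 0<k_j(t)\le1,\tag{5}$$

in which agent $j$ chooses $k_j$. All proofs are given in the Appendix.

### 3.1 The critical speed of gain reduction

A *gain law* is a nonincreasing $C^1$ function $\varphi:[0,\infty)\to(0,1]$ with $\varphi(0)=1$. It defines the gains

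$$k_j(t)=\varphi(s_j(t)),\qquad s_j(t)=\int_0^t|e_j|^2\,dt'.\tag{6}$$

We call the law *tame* if its local exponent $\gamma(r)=-(1+r)\varphi'(r)/\varphi(r)$ is nonincreasing. Equivalently, $\ln\varphi$ is a convex function of $\ln(1+r)$.

**Theorem 1.** For a strongly connected graph with $N$ nodes and a tame gain law, the following statements are equivalent.

1. The law satisfies
$$\lim_{r\to\infty}\varphi(r)=0,\qquad\int_0^\infty\varphi(r)^{N-1}\,dr=\infty.\tag{7}$$
2. For all IFP agents, whatever their indices, every solution of (3), (5), (6) defined on $[0,\infty)$ is output $L_2$-synchronized.
3. For all regular IFP agents, every solution is prolongable to $\infty$, bounded and output synchronized.

Under (7), the gains along these solutions have positive limits. If the integral in (7) converges, statements 2 and 3 fail for some regular **passive** agents.

Thus the power law $\varphi(r)=(1+r)^{-\gamma}$ works exactly when $0<\gamma\le1/(N-1)$, and no power law works for networks of all sizes. The tame law

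$$\varphi(r)=\frac1{1+\ln(1+r)}\tag{8}$$

satisfies (7) for every $N$.

**Remark 1.** Regular passive agents synchronize under any constant positive gains, so their failure in Theorem 1 is caused by the adaptation. The relevant energy is $\sum_jp_jV_j/k_j$, and lowering $k_j$ multiplies the value of whatever agent $j$ stores. The common part of the outputs is invisible to the controllers, yet it moves energy between agents. The same energy can therefore be multiplied at one agent after another. The constraint (2) reduces the number of such factors from $N$ to $N-1$.

### 3.2 The cost of unknown indices

We now allow much more general adaptation.

**Definition 3.** A *back-off rule* for agent $j$ is a map that assigns a gain $k_j(t)\in(0,1]$ to each continuous history $e_j|_{[0,t]}$, in such a way that $k_j(t)$ is nonincreasing in $t$ along every signal.

The rules may differ between agents, depend on time, be discontinuous and be designed for the given graph. Rules that halve the gain at chosen events are included. Define $s_j$ as in (6) and put $s=\sum_js_j$. For a family of rules, the *worst-case cost* and its *exponent* are

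$$J(\alpha)=\sup s(T),\qquad\theta=\limsup_{\alpha\to\infty}\frac{\ln J(\alpha)}{\ln\alpha}.\tag{9}$$

The supremum is taken over all IFP($\alpha$) agents, all $T$, and all closed-loop solutions on $[0,T]$ with $V_j(x_j(0))\le1$ for every $j$. The rules do not depend on $\alpha$.

Put $\theta_2=2$, $\gamma_2=1/2$ and, for $N\ge3$,

$$\theta_N=\big(\sqrt{N-1}+\sqrt{N-2}\big)^2,\qquad\gamma_N=1-\sqrt{\frac{N-2}{N-1}}.\tag{10}$$

**Theorem 2.** On every strongly connected graph with $N$ nodes, the following statements hold.

1. Every family of back-off rules has $\theta\ge\theta_N$.
2. The gain law $\varphi(r)=(1+r)^{-\gamma_N}$ has $\theta=\theta_N$. More precisely, $J(\alpha)=O(\alpha^{\theta_N})$ for $N\ge3$, and $J(\alpha)=O(\alpha^2\ln^2\alpha)$ for $N=2$. The implied constants depend on the graph.

For instance, $\theta_3=3+2\sqrt2$, and $\theta_N=4N-6+o(1)$ as $N\to\infty$. Ignorance of $N$ has a further price.

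**Corollary 1.** A gain law that satisfies (7) for every $N$ has $\theta=\infty$ on every strongly connected graph.

**Remark 2.** If $\alpha$ is known, constant gains give a cost $O(\alpha)$. If $\alpha$ is unknown but all agents share the gain $(1+s)^{-1/2}$, driven by the total disagreement, the cost is $O(\alpha^2\ln^2\alpha)$ for every $N$. The growth of $\theta_N$ is therefore due to the lack of coordination between the gains.

### 3.3 Tracking a reference signal

We use the setting of Proskurnikov and Mazo (2017, Section 3.2). Each agent has a solution $(\bar x_j,\bar u_j,\bar y)$ on $[0,\infty)$ whose output is the reference $\bar y$, and it knows $\bar u_j$. The agents are *incrementally* IFP, meaning that (4) holds for the differences of the states, inputs and outputs of any two solutions. Let $b_j\ge0$ with $\sum_jb_j>0$, and replace (1), (5) by

$$e_j=b_j(\bar y-y_j)+\sum_la_{jl}(y_l-y_j),\qquad u_j=\bar u_j+k_je_j.\tag{11}$$

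**Theorem 3.** In this setting, let $\varphi$ be a gain law with $\varphi\to0$ and $\int_0^\infty\varphi^N=\infty$. Then every solution of (3), (6), (11) on $[0,\infty)$ satisfies $y_j-\bar y\in L_2$ and $u_j-\bar u_j\in L_2$ for all $j$.

This condition holds for (8). We do not claim that it is necessary.

## 4. Applications to Traffic Flow and Vehicle Platooning

We return to the two models in Section 4 of Proskurnikov and Mazo (2017), where the gains had to satisfy inequalities involving the delays and the vehicle parameters.

### 4.1 Traffic flow with unknown delays

Let $y_j$ be the speed of vehicle $j$, and let

$$\dot y_j(t)=u_j(t-\alpha_j),\tag{12}$$

with square-integrable initial input histories.

**Corollary 2.** On a strongly connected graph, the protocol (5), (6) with a tame law satisfying (7) gives $y_i-y_j\to0$ for arbitrary constant delays $\alpha_j\ge0$.

### 4.2 A bidirectional platoon

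A leader with position $\xi_0$ moves at a constant speed $v_0$, known to its $N$ followers. Let $\delta_j=\xi_{j-1}-\xi_j-D_j$ be the deviation from the desired gap $D_j$, and put $\delta_{N+1}=0$. Consider

$$\tau_j\dddot\xi_j+\ddot\xi_j=\mu_j(v_0-\dot\xi_j)+k_je_j,\qquad e_j=\eta_j\delta_j-\eta_j'\delta_{j+1}.\tag{13}$$

**Corollary 3.** With the gains (6), (8), one has $\delta_j\to0$ and $\dot\xi_j\to v_0$ for all positive $\tau_j,\mu_j,\eta_j,\eta_j'$.

## 5. Conclusions and Future Work

IFP agents can find sufficiently weak couplings on their own, provided that they lower their gains slowly enough. We have found the exact limit for tame laws and the optimal cost exponent for back-off rules.

The lower bounds that grow with $N$ use nonlinear agents, and the corresponding limits for linear time-invariant agents remain open. These bounds do not cover controllers that raise their gains again, exchange messages or process the differences $y_l-y_j$ separately. Persistent measurement noise, which can drive the gains (6) to zero, also needs a separate study.

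## Appendix A. Technical Proofs

We first prove the upper estimates and then give the construction behind both lower bounds. For given signals and initial values, write

$$W_j(t)=W_j(0)+\int_0^t\big(y_j^\top u_j+\alpha_j|u_j|^2\big)\,dt'.$$

For an IFP($\alpha_j$) agent, the choice $W_j(0)=V_j(x_j(0))$ gives $W_j(t)\ge V_j(x_j(t))\ge0$.

### A.1 Auxiliary lemmas: energy estimates

In this subsection the $y_j$ are continuous signals, $b_j\ge0$,

$$e_j=\sum_la_{jl}(y_l-y_j)-b_jy_j,\qquad u_j=k_je_j,$$

and $k_j$ is given by (6). Put

$$c_j=\frac1{4d_j+2b_j},\qquad c=\min_jp_jc_j,\qquad H=\sum_j\frac{p_jW_j}{k_j},\qquad\Lambda(t)=\int_0^t\max_j\Big(-\frac{\dot k_j}{k_j}\Big)dt'.$$

**Lemma 1.** If $\varphi\to0$ and all $W_j\ge0$ on $[0,T]$, then

$$H(T)\exp(-\Lambda(T))+c\int_0^T\exp(-\Lambda)\,\dot s\,dt\le B,\tag{14}$$

where

$$B=\sum_jp_j\Big(W_j(0)+\int_0^\infty\big(\alpha_j\varphi(r)-c_j\big)_+\,\varphi(r)\,dr\Big)<\infty.$$

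*Proof.* The first step follows the fixed-gain argument of Proskurnikov and Mazo (2017). Since $\sum_{j,l}p_ja_{jl}(|y_l|^2-|y_j|^2)=0$,

$$\sum_jp_jy_j^\top e_j=-\sum_jp_j\Big(b_j|y_j|^2+\tfrac12\sum_la_{jl}|y_l-y_j|^2\Big)\le-2\sum_jp_jc_j|e_j|^2.\tag{15}$$

The inequality holds because, by Cauchy–Schwarz, $|e_j|^2$ is at most $b_j+2d_j$ times the bracket. Using $W_j\ge0$, we obtain

$$\dot H\le\dot\Lambda H+\sum_jp_j(\alpha_jk_j-2c_j)\dot s_j.\tag{16}$$

Since $\exp(-\Lambda)\le k_j$ for every $j$,

$$\frac d{dt}\big(H\exp(-\Lambda)\big)\le\sum_jp_j(\alpha_jk_j-c_j)_+k_j\dot s_j-c\exp(-\Lambda)\dot s.$$

Integration gives (14). The integrands in $B$ have bounded support because $\varphi\to0$. ∎

The next lemma produces the exponent $N-1$. It uses a logarithmic determinant as a potential, a device familiar from least-squares estimation (Lai and Wei, 1982).

**Lemma 2.** Every gain law satisfies $\exp(-\Lambda)\ge\varphi(s)^N$. If the law is tame and all $b_j=0$, then $\exp(-\Lambda)\ge\delta\varphi(s)^n$, where $\delta>0$ depends only on $p$ and $\gamma(0)$.

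*Proof.* The first claim follows from $\Lambda\le-\sum_j\ln\varphi(s_j)$ and $s_j\le s$.

For the second, fix $T$ and $R\in(0,\infty]$. Let $\chi_j(t)$ be the indicator of $s_j(t)<R$. Let $i$ be an agent whose $s_i$ is the first to reach $R$ on $[0,T]$, or any agent if none does. Define

$$z_j=\chi_je_j\quad(j\ne i),\qquad z_i=-\frac1{p_i}\sum_{j\ne i}p_jz_j.$$

Whenever $\chi_j(t)=1$, we have $z_j=e_j$ on $[0,t]$. This also holds for $j=i$, by (2) and the choice of $i$.

Let $G(t)$ be the identity matrix plus the Gram matrix with entries $\int_0^tz_j^\top z_l\,dt'$. Then $G-I$ is positive semidefinite and annihilates $p$, so its rank is at most $n$. For $j\ne i$ we have $\int_0^T|z_j|^2dt\le\min(R,s(T))$. Hence, for some $M\ge1$ depending only on $p$,

$$\operatorname{tr}(G(T)-I)\le M\min(R,s(T)),\qquad\det G(T)\le M^n\big(1+\min(R,s(T))\big)^n.$$

Every $\zeta\in\mathbb R^N$ satisfies $\zeta_j^2\le G_{jj}\,\zeta^\top G^{-1}\zeta$. Summing over the $m$ output coordinates gives

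$$\frac{|z_j|^2}{G_{jj}}\le\operatorname{tr}(G^{-1}\dot G)=\frac d{dt}\ln\det G.$$

When $\chi_j=1$, the left side equals $\dot s_j/(1+s_j)$. Therefore

$$\int_0^T\max_j\frac{\chi_j\dot s_j}{1+s_j}\,dt\le n\ln M+n\ln\big(1+\min(R,s(T))\big).\tag{17}$$

By tameness, for $0\le\lambda<\gamma(0)$ the set $\{r:\gamma(r)>\lambda\}$ is an interval $[0,R_\lambda)$. Thus

$$-\frac{\dot k_j}{k_j}=\frac{\gamma(s_j)\dot s_j}{1+s_j}=\int_0^{\gamma(0)}1_{\{s_j<R_\lambda\}}\frac{\dot s_j}{1+s_j}\,d\lambda.$$

Integrating (17) with $R=R_\lambda$ over $\lambda$ yields

$$\Lambda(T)\le n\gamma(0)\ln M+n\int_0^{s(T)}\frac{\gamma(r)}{1+r}\,dr=n\gamma(0)\ln M-n\ln\varphi(s(T)).\qquad∎$$

For a tame law with $\varphi\to0$ and all $b_j=0$, the two lemmas give

$$c\delta\int_0^{s(T)}\varphi(r)^n\,dr\le B.\tag{18}$$

### A.2 Auxiliary lemmas: construction of unfavourable agents

We first realize prescribed signals by time-invariant agents. The extra storage state plays the role of an energy tank (cf. Duindam and Stramigioli, 2004). All signals in this subsection are scalar. For $m>1$, append zero outputs and unused inputs.

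**Lemma 3.** On $[0,T]$ or $[0,\infty)$, let $y^*\in C^1$ and let $u^*$ be measurable and locally bounded. Suppose that $\alpha\ge0$ and

$$W(t)=W(0)+\int_0^t\big(y^*u^*+\alpha(u^*)^2\big)dt'>0\quad\text{for all }t.$$

Then some IFP($\alpha$) agent with locally Lipschitz $f,h$ has a solution with input $u^*$, output $y^*$ and initial storage $W(0)$. If $u^*$ is continuous on $[0,\infty)$ and $W\to\infty$, the agent can be chosen regular.

*Proof.* Choose a smooth $\Psi:\mathbb R\to[0,\infty)$ with $\Psi<W$ on the given interval. In general $\Psi=0$ suffices. If $W\to\infty$, choose $\Psi$ radially unbounded. Put $\omega=\sqrt{2(W-\Psi)}$. This function is locally Lipschitz, and it is $C^1$ if $u^*$ is continuous. Extend $\omega>0$ and $y^*$ to $\mathbb R$ with the same smoothness.

Take the state $(\tau,w)\in\mathbb R^2$, abbreviate $z=w/\omega(\tau)$, and set

$$\dot\tau=z,\qquad\dot w=\frac{y^*(\tau)u+\alpha(2-z)u^2-\Psi'(\tau)}{\omega(\tau)},\qquad y=z\,y^*(\tau).$$

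The storage $V=w^2/2+\Psi(\tau)$ satisfies $\dot V=yu+\alpha z(2-z)u^2\le yu+\alpha u^2$. The required solution is $\tau=t$, $w=\omega(t)$. ∎

**Test signals.** Fix back-off rules and $\alpha\ge0$, and call agent $N$ the *hub*. For $j\le n$, choose $v^j\in\mathbb R^N$ with

$$-Lv^j=\mathbf i_j-(p_j/p_N)\mathbf i_N,\qquad v^j_j=0,$$

where $\mathbf i_j$ are the coordinate vectors. This is possible since the right side of the first equation lies in $p^\perp$ and $L\mathbf 1=0$. Put

$$\rho=1+\max_jp_j|v_N^j|,\qquad\varepsilon=\frac{p_N}{2\rho}.$$

For $\nu=1,2,\dots$, the *slot* $[\nu-1,\nu]$ belongs to the agent $j\le n$ with $j\equiv\nu\pmod n$. Fix a smooth function $\beta$ supported in $(0,1)$ with $\int\beta^2=1$, and let $\beta_\nu(t)=\beta(t-\nu+1)$.

Given a *plan* $q=(q_\nu)$ with $q_\nu\ge0$ and real *payments* $g_\nu$, prescribe the outputs in a slot $\nu$ of agent $j$ by

$$y=\Big(r_\nu v^j+\frac{g_\nu}{p_jr_\nu}\mathbf 1\Big)\beta_\nu,\qquad r_\nu=\sqrt{q_\nu+\varepsilon2^{-\nu}}.$$

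Then $e_j=r_\nu\beta_\nu$, $e_N=-p_je_j/p_N$, and the other disagreements vanish. Define the gains by the rules and the inputs by (5). The gains **do not depend on the payments**. Moreover, for $j\le n$, the gain $k_j$ depends only on the entries of $q$ in the slots of $j$. In this slot,

$$p_jy_ju_j=k_jg_\nu\beta_\nu^2,\qquad p_Ny_Nu_N\ge-k_N(g_\nu+\rho r_\nu^2)\beta_\nu^2.$$

**Accounts.** Let $X_j(0)=0$ for $j\le n$, and $X_N(0)=E_0\ge0$. In a slot $\nu$ of agent $j$, let

$$\dot X_j=k_j\big(g_\nu+\alpha p_jk_jr_\nu^2\big)\beta_\nu^2,\qquad\dot X_N=-k_N(g_\nu+\rho q_\nu)\beta_\nu^2,\tag{19}$$

and keep the other accounts constant. Take $\alpha_j=\alpha$ and $W_j(0)=1+X_j(0)/p_j$ for all $j$. Since $k_N\le1$ and $\rho\sum_\nu\varepsilon2^{-\nu}=p_N/2$,

$$W_j(t)\ge\tfrac12+X_j(t)/p_j,\qquad j=1,\dots,N.\tag{20}$$

By Lemma 3, test signals with nonnegative accounts form a closed-loop solution for some IFP($\alpha$) agents.

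Call a pair $(q,E)$ with $E\ge0$ *reachable* if there are an integer $T\ge0$ and payments such that:

- $q_\nu=0$ for $\nu>T$;
- all accounts are nonnegative on $[0,T]$;
- $X_N(T)\ge k_N(T)E$.

The numbers $X_1(T),\dots,X_n(T)$ and $X_N(T)-k_N(T)E$ are the *reserves*. The pair $(0,E_0)$ is reachable with $T=0$. If $E_0=0$, all initial storages equal $1$, so every reachable pair satisfies

$$J(\alpha)\ge\sum_\nu q_\nu.\tag{21}$$

For a finitely supported plan and $j\le n$, let $\sigma_j(q)$ be the sum of its entries in the slots of $j$, and put

$$\kappa_j(q)=\lim_{t\to\infty}k_j(t),\qquad\Pi(q)=\prod_{j\le n}\kappa_j(q).$$

The *capital* of $(q,E)$ is $Z=E\,\Pi(q)$. We use the condition

$$\Pi(q)>0\quad\text{for every reachable pair }(q,E).\tag{P}$$

**Lemma 4.** Condition (P) holds for every gain law. It also holds for arbitrary back-off rules if $\alpha>0$, $E_0=0$ and $J(\alpha)<\infty$.

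*Proof.* For a gain law, $\kappa_j(q)\ge\varphi(\sigma_j(q)+\varepsilon)>0$.

In the second case, suppose that $\kappa_j(q)=0$ for a reachable pair. Continue with zero payments. After the next slot of $j$, we have $X_j>0$ by (19). Given $z>0$, choose a later slot $\nu$ of $j$ in which $k_j$ is so small that the payment $g_\nu=-\rho z$ leaves $X_j\ge0$. The hub receives at least $\rho zk_N(\nu)$, which is enough to set $q_{\nu+1}=z$. Now (21) gives $J(\alpha)\ge z$ for every $z$, a contradiction. ∎

**Lemma 5.** Assume (P). Let $(q,E)$ be reachable, $j\le n$ and $0<2\rho z<E$. The signals can be continued to reach a pair $(q',E')$, where $q'$ has one additional entry $z$ in a slot of $j$ and

$$E'\,\Pi(q')=(E-2\rho z)\,\Pi(q).$$

During this *move*, no account falls below its reserve, and no reserve decreases.

*Proof.* We use three slots of agent $j$ after time $T$. In all other slots $q_\nu=g_\nu=0$, so no account decreases there.

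In the first slot, set $g_\nu=E-\rho z$. By causality $k_j\ge\kappa_j(q)$ in this slot, so $X_j$ gains at least $(E-\rho z)\kappa_j(q)$.

In the second slot, set $q_\nu=z$ and $g_\nu=0$. This defines $q'$. Over the two slots, $X_N$ loses at most $k_N(T)E$. Thus $(q',0)$ is reachable, and $\kappa_j(q')>0$ by (P).

Put $E'=(E-2\rho z)\kappa_j(q)/\kappa_j(q')$. Choose the third slot $\nu$ so late that $E'k_j(\nu-1)\le(E-\rho z)\kappa_j(q)$, and set $g_\nu=-E'$. Agent $j$ loses no more than it gained, and the hub gains at least $k_N(\nu)E'$. The other factors of $\Pi$ are unchanged. ∎

**Rounds.** Define the envelope

$$\bar\varphi(\sigma)=\sup\{\kappa_j(q):\ j\le n,\ q\text{ finitely supported},\ \sigma_j(q)\ge\sigma\}\le1.$$

It does not depend on $\alpha$. Round $\ell=0,1,\dots$ consists of $n$ moves with $z=2^\ell$, one for each $j\le n$. During this round all $\sigma_j\ge2^\ell-1$, so the round lowers the capital by at most

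$$\Delta_\ell=2\rho n\,2^\ell\,\bar\varphi(2^\ell-1)^n.\tag{22}$$

Under (P), rounds $0,\dots,\ell_*$ can therefore be completed from any reachable pair with $Z>\Delta_0+\dots+\Delta_{\ell_*}$.

### A.3 Proof of Theorem 1

*Sufficiency.* Under (7), inequality (18) bounds $s$ on the whole interval of existence. Thus $e_j\in L_2$ and the gains stay away from zero. This proves statement 2.

By Lemma 2, $\Lambda$ is bounded. By (14), so are $H$ and $V_j\le H/p_j$. For regular agents the states are then bounded, so the solution is prolongable to $\infty$ and the derivatives $\dot y_j$ are bounded. Barbalat's lemma gives statement 3.

*Necessity.* We refute statements 2 and 3 together in each of three cases.

**Case 1: $\inf\varphi>0$.** The agents $\dot y_j=-y_j-\alpha u_j$, $\alpha>0$, are regular and IFP($\alpha$), with storage $|y_j|^2/(2\alpha)$. Their solutions are global because $k_j\le1$. Put

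$$U=\min_{\zeta\in\mathbb R^m}\sum_j\frac{p_j}{k_j}|y_j-\zeta|^2.$$

Then $U\le C\sum_j|e_j|^2$, with $C$ independent of $\alpha$. The weights $p_j/k_j$ do not decrease, and the minimizer satisfies $\sum_jp_j(y_j-\zeta)/k_j=0$. Together with (2) and (15), this gives

$$\dot U\ge-2U-2\alpha\sum_jp_jy_j^\top e_j\ge(4\alpha c/C-2)U.$$

For large $\alpha$ and $U(0)>0$, the disagreement grows exponentially.

**Case 2: $N=2$ and $\int_0^\infty\varphi<\infty$.** For single integrators $\dot y_j=u_j$,

$$\frac d{dt}|y_1-y_2|^2=-2\sum_j\varphi(s_j)\dot s_j/d_j.$$

The total decrease is at most $2(1/d_1+1/d_2)\int_0^\infty\varphi$. A larger initial squared distance therefore stays away from zero.

**Case 3: $N\ge3$ and $\int_0^\infty\varphi^n<\infty$.** Take $\alpha=0$ in A.2. Since $\bar\varphi\le\varphi$ and $\varphi$ is nonincreasing, $\sum_\ell\Delta_\ell<\infty$. Choose $E_0$ with $E_0\Pi(0)>1+\sum_\ell\Delta_\ell$. All rounds can then be performed, with one unit of capital to spare. We use this unit to make all reserves tend to infinity, as regularity requires.

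After round $\ell$, the current plan has $\sigma_j=2^{\ell+1}-1$ for $j\le n$, so $\Pi(q)\le\varphi(2^\ell)^n$. Under this plan all $s_j$, including that of the hub, stay below $C2^\ell$, with $C\ge1$ independent of $\ell$. By tameness, all gains are at least

$$\varphi(C2^\ell)\ge C^{-\gamma(0)}\varphi(2^\ell)=:\kappa.$$

A *deposit* consists of setting $g_\nu=1/\kappa$ in the next $n$ slots and replacing $E$ by $E-N/\kappa$. Provided that the latter is nonnegative, (19) shows that each of the $N$ reserves rises by at least $1$, and no account falls below its old reserve. The loss of capital is

$$N\Pi(q)/\kappa\le NC^{\gamma(0)}\varphi(2^\ell)^{n-1}.$$

This tends to zero because $n\ge2$. Hence deposits can be made after infinitely many rounds at a total cost below $1$.

By causality, the successive continuations define signals on $[0,\infty)$. The outputs are smooth, the inputs are continuous, and $W_j\to\infty$ by (20). Lemma 3 realizes them by regular passive agents. Round $\ell$ contains a unit interval on which $\int e_1^2\,dt\ge2^\ell$. The disagreement is thus unbounded and not in $L_2$. ∎

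### A.4 Proofs of Theorem 2, Corollary 1 and Remark 2

For a constant $\gamma\in(0,1/n)$, put $x=1/\gamma-n>0$ and

$$\Theta(\gamma)=\frac{1-\gamma}{\gamma(1-n\gamma)}=2n-1+x+\frac{n(n-1)}x.\tag{23}$$

For $n\ge2$, the minimum is $\theta_N$. It is attained at $x=\sqrt{n(n-1)}$, that is, at $\gamma=\gamma_N<1/2$.

*Upper bound.* Let $\varphi(r)=(1+r)^{-\gamma}$ and $c_*=\min_jc_j$. For the agents in (9),

$$B\le1+\alpha\int_0^{(\alpha/c_*)^{1/\gamma}}(1+r)^{-2\gamma}\,dr.$$

This is $O(\alpha^{1/\gamma-1})$ for $\gamma<1/2$, and $O(\alpha\ln\alpha)$ for $\gamma=1/2$. By (18), $s(T)=O\big((1+B)^{1/(1-n\gamma)}\big)$. Taking $\gamma=\gamma_N$ gives both estimates in statement 2.

*Lower bound.* Suppose that $J(\alpha)\le\alpha^\vartheta$ for all large $\alpha$. We show that $\vartheta\ge\theta_N$. Take $E_0=0$. Since $J$ is nondecreasing, it is finite everywhere, so (P) holds for every $\alpha>0$. In particular, $\Pi(0)>0$. Put

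$$\gamma=\liminf_{\sigma\to\infty}\frac{\ln(1/\bar\varphi(\sigma))}{\ln\sigma}\in[0,\infty].$$

Fix a real number $\gamma_-<\min(\gamma,1/n)$. Then $\bar\varphi(\sigma)\le C(1+\sigma)^{-\gamma_-}$, and (22) gives $\sum_{\ell\le\ell_*}\Delta_\ell\le C'2^{\ell_*(1-n\gamma_-)}$. Perform as many rounds as this estimate allows. By (21), whenever a sufficiently large capital $Z$ is reachable,

$$J(\alpha)\ge c'Z^{1/(1-n\gamma_-)}.\tag{24}$$

Neither $c'>0$ nor the threshold for $Z$ depends on $\alpha$. We obtain an initial capital in two ways.

**First way.** Take $q=0$ and $g_1=-\alpha p_1\kappa_1(0)\varepsilon/2$. Since $r_1^2=\varepsilon/2$, equation (19) shows that $(0,|g_1|)$ is reachable. Its capital is a positive multiple of $\alpha$. Hence $\vartheta\ge1/(1-n\gamma_-)$ for every admissible $\gamma_-$. This forces

$$\gamma<1/n,\qquad\vartheta\ge\frac1{1-n\gamma}.\tag{25}$$

**Second way.** Fix $\gamma_+\in(\gamma,1)$. By the definition of $\gamma$, there are arbitrarily large $\sigma$ for which some agent $j\le n$ and some finitely supported plan satisfy

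$$\sigma_j(q)\ge\sigma,\qquad\kappa_j(q)\ge\sigma^{-\gamma_+}.$$

We may assume that $q$ vanishes outside the slots of $j$, since the other entries affect neither quantity. Choose

$$\alpha=2\rho\,\sigma^{\gamma_+}/p_j,\qquad g_\nu=-2\rho q_\nu.$$

Then $\alpha p_jk_j\ge2\rho$ at all times. By (19), no account decreases and $\dot X_N=\rho k_Nq_\nu\beta_\nu^2$. Thus $(q,\rho\sigma)$ is reachable, with capital at least $\rho\,\Pi(0)\,\sigma^{1-\gamma_+}$. Letting $\sigma\to\infty$ in (24) gives

$$\vartheta\gamma_+\ge\frac{1-\gamma_+}{1-n\gamma_-}.$$

Now let $\gamma_+\downarrow\gamma$ and $\gamma_-\uparrow\gamma$. We obtain

$$\gamma>0,\qquad\vartheta\ge\Theta(\gamma).\tag{26}$$

For $n\ge2$, (23) gives $\vartheta\ge\theta_N$. For $n=1$, (25) and (26) give $\vartheta\ge\max\{1/(1-\gamma),1/\gamma\}\ge2$. This proves Theorem 2.

*Corollary 1.* A gain law satisfies $\varphi(\sigma+\varepsilon)\le\bar\varphi(\sigma)$. If $\theta<\infty$ on some graph, then (26) shows that $\varphi(r)=O(r^{-\gamma/2})$ with $\gamma>0$. Hence (7) fails for large $N$.

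*Remark 2.* For the constant gains $k_j=\min(1,c_j/\alpha)$, inequality (16) gives $cs(T)\le H(0)=O(\alpha)$. For the shared gain $k=(1+s)^{-1/2}$, it gives $\frac d{dt}(kH)\le(\alpha k^2-2ck)\dot s$. Therefore

$$4c\big(\sqrt{1+s}-1\big)\le1+\alpha\ln(1+s),$$

and $s=O(\alpha^2\ln^2\alpha)$. ∎

### A.5 Proofs of Theorem 3 and Corollaries 2 and 3

*Theorem 3.* Apply Lemma 1 and the first part of Lemma 2 to the signals $y_j-\bar y$ and $u_j-\bar u_j$. This gives $c\int_0^{s(T)}\varphi^N\le B$, so $e_j$ and $u_j-\bar u_j$ belong to $L_2$. The identity in (15), strong connectivity and $\sum_jb_j>0$ show that $L+\operatorname{diag}(b_j)$ is nonsingular. Hence $y_j-\bar y\in L_2$.

*Corollary 2.* Solutions are global because $k_j\le1$. For each solution of (12), the integral $\int_0^T(y_j^\top u_j+\alpha_j|u_j|^2)dt$ is bounded below uniformly in $T$ (Proskurnikov and Mazo, 2017, Section 3.3). Thus $W_j\ge0$ for a suitable $W_j(0)$, and (18) applies. It follows that $e_j$, $u_j$ and $\dot y_j$ belong to $L_2$. Each difference $y_i-y_j$ lies in $L_2$ together with its derivative, so it tends to zero.

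*Corollary 3.* Put $y_j=\xi_j+D_1+\dots+D_j$, $\bar y=\xi_0$ and $\bar u_j=\mu_jv_0$. Then (13) consists of the agents

$$\tau_j\dddot y_j+\ddot y_j+\mu_j\dot y_j=u_j$$

under the protocol (11). The graph is a bidirectional chain, with $b_1=\eta_1$ and $b_j=0$ for $j>1$.

A linear agent with transfer function $1/(\lambda P(\lambda))$, where $P$ is Hurwitz and $P(0)>0$, is IFP (Proskurnikov and Mazo, 2017, Section 3.3), and hence incrementally IFP. Solutions are global because $k_j\le1$. Theorem 3 therefore gives $y_j-\bar y\in L_2$ and $u_j-\bar u_j\in L_2$.

The speed error $w_j=\dot y_j-v_0$ obeys the stable equation $\tau_j\ddot w_j+\dot w_j+\mu_jw_j=u_j-\bar u_j$, so $w_j,\dot w_j\in L_2$. Consequently $w_j\to0$ and $y_j-\bar y\to0$, which implies $\delta_j\to0$. ∎
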